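\documentclass[final,leqno]{siamltex704}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\title{Sharp sine-based bounds for changes in Ritz values of self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Argentati, and Knyazev bound the change in the Rayleigh quotient between two vectors by a product of three factors: the spread of the spectrum, the sine of the angle between the vectors, and a second sine, which is small near an eigenvector. We prove majorization bounds of this form for the Ritz values on two subspaces of the same finite dimension, with a vector in place of each factor. The first bound uses the subspace midway between the given ones. It holds for all principal angles, controls increases and decreases of the Ritz values separately, and contains the single-vector upper bound. With a modified angle factor it also controls the absolute changes. The second bound controls the absolute changes by $\delta\sin(2\Phi+\Theta)\sin\Theta$, provided that $\max\Phi+\max\Theta\le\pi/4$. Here $\delta$ is the spectral spread, $\Theta$ is the vector of principal angles, and $\Phi$ measures how far one of the subspaces is from being invariant. Both bounds are attained, and the threshold $\pi/4$ is optimal when $\Phi\ne0$.
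\end{abstract}

\begin{AM}
15A42, 15A60, 65F35.
\end{AM}

\section{Introduction}\label{s:intro}

Let $\cH$ be a Hilbert space, real or complex, and let $A$ be a self-adjoint bounded operator on $\cH$. We represent a $k$-dimensional subspace $\cX$ by an isometry $X$, whose $k$ columns form an orthonormal basis of $\cX$. The matrix Rayleigh quotient (RQ) is $\rho(X)=X^*AX$, and its decreasingly ordered eigenvalues $\Lambda(\rho(X))$ are the Ritz values. For two $k$-dimensional subspaces $\cX$ and $\cY$, we study
\[
\Delta=\Lambda(\rho(X))-\Lambda(\rho(Y))
\]
in terms of the principal angles $\Theta=\Theta(\cX,\cY)=(\theta_1,\dots,\theta_k)$, where $\pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0$.

We fix a subspace $S\supseteq\cX+\cY$ of finite dimension $n$, with the orthogonal projector $P_S$. The compression $A_S=(P_SA)|_S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and we exclude the trivial case $\lambda_1=\lambda_n$. Its \emph{spectral spread} is the decreasing vector $\delta$ with the components
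\[
\delta_i=\max\{\lambda_i-\lambda_{n+1-i},0\},\qquad i=1,\dots,k.
\]
Operations on vectors are componentwise. We write $u\prec_w v$ if, for every $m$, the sum of the $m$ largest components of $u$ does not exceed the corresponding sum for $v$.

Our starting point is the sine-based theorem of Zhu, Argentati, and Knyazev \cite[Theorem 3.9]{ZAK}. For $k=1$ and $S=\spn\{x,y\}$, its upper bound is
\begin{equation}\label{e:zak}
|\rho(x)-\rho(y)|\le\delta_1\sin(\alpha+\beta)\sin\theta_1,
\end{equation}
where $\alpha$ and $\beta$ are the angles from $x$ and $y$ to an eigenvector of $A_S$. The middle factor makes the bound pass continuously from first to second order as the vectors approach an eigenvector. The a priori majorization bounds for subspaces that are proved or conjectured in \cite{KA06,KA10,MSZ20,MSZ21} have no such factor. They treat an arbitrary $\cX$ and an exactly invariant $\cX$ as two separate cases.

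We supply this factor for every $k$, in two ways. Let $\cZ$ be spanned by eigenvectors for the $k$ largest eigenvalues of $A_S$. Let $\Gamma$ be the vector of angles between $\cZ$ and the subspace midway between $\cX$ and $\cY$, cut off at $\pi/4$. With no restriction on the angles, Theorem~\ref{t:mid} gives, for each choice of the sign,
\begin{equation}\label{e:i1}
\pm\Delta\prec_w\delta\,\sin(2\Gamma)\,\sin\Theta .
\end{equation}
For $k=1$ this implies \eqref{e:zak}. The same theorem bounds $|\Delta|$, with $2\sin(\theta_i/2)\cos(\theta_{k+1-i}/2)$ in place of $\sin\theta_i$. Next, let $\Phi=\Theta(\cX,\cZ)$. Theorem~\ref{t:main} gives
\begin{equation}\label{e:i2}
|\Delta|\prec_w\delta\,\sin(2\Phi+\Theta)\,\sin\Theta
\qquad\text{if }\ \phi_1+\theta_1\le\pi/4 .
\end{equation}
Both theorems have versions for interior invariant subspaces, which use only the largest angle to such a subspace, and versions that use a single residual instead of $\cZ$. The right-hand sides of \eqref{e:i1} and \eqref{e:i2} improve, by the middle factor, even on the bound $\delta\sin\Theta$ conjectured in \cite{KA10}.

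Section~\ref{s:review} recalls the known results. Section~\ref{s:key} contains the residual bounds and the identities on which the proofs rest, and section~\ref{s:new} contains the main theorems. In section~\ref{s:derive} we recover earlier bounds. In section~\ref{s:sharp} we show that the new bounds are attained and examine their restrictions.

\section{Short review of known bounds for changes in Ritz values}\label{s:review}

For an isometry $U$ with range $\cU\subseteq S$, the \emph{projected residual} is
\[
R_U=P_S(AU-U\rho(U))=(I-P_{\cU})A_SU .
\]
We denote by $s(B)$ the decreasing vector of singular values of $B$, padded with zeros when needed, and by $\|B\|_{(m)}$ the sum of its first $m$ components.

Knyazev and Argentati \cite{KA06}, \cite[Theorem 2.1]{KA10} prove the a priori bounds
\begin{equation}\label{e:ka}
|\Delta|\prec_w\delta_1\sin\Theta,\qquad\text{and}\qquad
|\Delta|\prec_w\delta_1\sin^2\Theta\ \text{ if $\cX$ is $A$-invariant.}
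\end{equation}
They conjecture \cite[Conjecture 2.1]{KA10} that the vector $\delta$ can replace the scalar $\delta_1$, and they confirm this in the second bound when $\cX$ corresponds to the largest eigenvalues. Massey, Stojanoff, and Z\'arate \cite[Theorem 3.4]{MSZ21} obtain
\begin{equation}\label{e:msz}
|\Delta|\prec_w\delta\,\Theta,\qquad\text{and}\qquad
|\Delta|\prec_w\delta\,\Theta^2\ \text{ if $\cX$ is $A$-invariant.}
\end{equation}

The tangent-based companion of \eqref{e:zak}, \cite[Theorem 3.7]{ZAK}, has already been carried over to subspaces. If $\theta_1<\pi/2$ and $S=\cX+\cY$, then
\begin{equation}\label{e:mixed}
|\Delta|\prec_w\bigl(s(R_X)+s(R_Y)\bigr)\tan\Theta .
\end{equation}
This mixed type bound is conjectured by Zhu and Knyazev \cite{ZK} and proved in \cite[Theorem 3.3]{MSZ20}. It does pass from first to second order, but it requires both residuals, and its angle factor is unbounded.

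We use the following standard facts; see \cite{Bh}. By Lidskii's theorem,
\begin{equation}\label{e:lid}
\pm\Delta\prec_w\Lambda\bigl(\pm(\rho(X)-\rho(Y))\bigr),\qquad
|\Delta|\prec_w s\bigl(\rho(X)-\rho(Y)\bigr).
\end{equation}
Each $\|\cdot\|_{(m)}$ is a norm, $s_i(B_1+B_2)\le s_i(B_1)+\|B_2\|$, and
\[
s(B_1B_2B_3)\prec_w s(B_1)s(B_2)s(B_3),\qquad
|\tr B_1B_2|\le\sum_i s_i(B_1)s_i(B_2).
\]
For nonnegative decreasing vectors, $u\prec_w v$ implies $uw\prec_w vw$.

For subspaces of dimension $k$, we have $\sin\Theta(\cU,\cZ)=s((I-P_\cU)Z)$, $\|P_\cU-P_\cZ\|=\sin\theta_1(\cU,\cZ)$, and, see \cite{KA06},
\begin{equation}\label{e:weyl}
\theta_i(\cV,\cZ)\le\theta_i(\cU,\cZ)+\theta_1(\cU,\cV),\qquad i=1,\dots,k.
\end{equation}

\section{Key bounds and identities}\label{s:key}

As in \cite{ZAK}, we work with $A_S$ in place of $A$, which does not change the RQ on subspaces of $S$. From now on, all subspaces lie in $S$, and $I$ is the identity on $S$. We use the nondecreasing function
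\[
\psi(\tau)=\sin\bigl(2\min\{\tau,\pi/4\}\bigr),\qquad\tau\ge0 .
\]
A subspace is called \emph{extreme} if it is spanned by $k$ orthonormal eigenvectors of $A_S$ corresponding to the $k$ largest, or to the $k$ smallest, eigenvalues.

\subsection{Bounds for the projected residual}

The first statement of the next lemma is known \cite[Theorem 2.7]{MSZs}. Our proof gives it together with the refinement that we need.

\begin{lemma}\label{l:res}
For every orthogonal projector $P$ on $S$ and every $m\le k$,
\begin{equation}\label{e:res0}
2\|(I-P)A_SP\|_{(m)}\le\delta_1+\dots+\delta_m .
\end{equation}
If $\dim\cU=k$ and $\cZ$ is extreme, then
\begin{equation}\label{e:res1}
2s(R_U)\prec_w\delta\,\psi(\Theta(\cU,\cZ)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_j$ project on the first $j$ vectors of an orthonormal eigenbasis of $A_S$, ordered as the eigenvalues. Then $A_S=\lambda_nI+\sum_{j<n}(\lambda_j-\lambda_{j+1})\Pi_j$, so
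\begin{equation}\label{e:layers}
(I-P)A_SP=\sum_{j=1}^{n-1}(\lambda_j-\lambda_{j+1})L_j,\qquad
L_j=(I-P)\Pi_jP=-(I-P)(I-\Pi_j)P .
\end{equation}
Clearly, $\operatorname{rank}L_j\le\min\{j,n-j\}$. Write $\Pi_j=FF^*$ with an isometry $F$, and define $\omega_i\in[0,\pi/2]$ by $\sin\omega_i=s_i((I-P)F)$. The nonzero eigenvalues of $L_j^*L_j$ are those of $(F^*(I-P)F)(F^*PF)$, and these two factors add up to the identity. Hence the nonzero singular values of $2L_j$ are the nonzero numbers among the $\sin2\omega_i$. In particular, $2\|L_j\|\le1$. Since
\begin{equation}\label{e:tele}
\sum_{j:\ i\le j\le n-i}(\lambda_j-\lambda_{j+1})=\delta_i,
\end{equation}
the triangle inequality in \eqref{e:layers} gives \eqref{e:res0}.

For \eqref{e:res1}, put $P=P_\cU$ and $\zeta_i=\theta_i(\cU,\cZ)$. Changing the sign of $A$ if necessary, we can choose the eigenbasis so that $P_\cZ=\Pi_k$. If $j\le k$, the range of $F$ lies in $\cZ$, so $\omega_i\le\zeta_i$. If $j>k$, we write instead $I-\Pi_j=FF^*$ and put $\sin\omega_i=s_i(PF)$. By the second formula for $L_j$, the nonzero singular values of $2L_j$ are again the nonzero $\sin2\omega_i$. Now the range of $F$ is orthogonal to $\cZ$, so again $\omega_i\le\zeta_i$ for $i\le k$, while $\omega_i=0$ for $i>k$.

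In both cases $\sin2\omega_i\le\psi(\zeta_i)$. The numbers $\psi(\zeta_i)$ decrease, so $2s_i(L_j)\le\psi(\zeta_i)$. Also, $s_i(L_j)=0$ unless $i\le j\le n-i$. Thus \eqref{e:layers} and \eqref{e:tele} give $2\|R_U\|_{(m)}\le\sum_{i\le m}\delta_i\psi(\zeta_i)$.
\end{proof}

For $k=1$ and $n=2$, the identity $2\|R_U\|=\delta_1\sin2\phi$ holds, where $\phi$ is the angle to an eigenvector \cite[Lemma 3.5]{ZAK}. For subspaces, this suggests three ways to express the lack of invariance by angles.

\begin{definition}\label{d:adm}
Let $\dim\cU=k$, and let $\Phi\in[0,\pi/4]^k$ be decreasing. The pair $(d,\Phi)$ is \emph{admissible} for $\cU$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $d=\delta$ and $\Phi=\min\{\Theta(\cU,\cZ),\pi/4\}$ for an extreme subspace $\cZ$;
\item[\rm(b)] $d=\delta$, $\Phi=(\phi,\dots,\phi)$, and $2s(R_U)\prec_w\delta\sin2\phi$;
\item[\rm(c)] $d=(\delta_1,\dots,\delta_1)$ and $2s(R_U)=\delta_1\sin2\Phi$.
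\end{enumerate}
\end{definition}

By \eqref{e:res0}, every $\cU$ has admissible pairs of all three types. An admissible pair also controls the residuals of all nearby subspaces.

\begin{lemma}\label{l:near}
Let $(d,\Phi)$ be admissible for $\cU$. If $\dim\cV=k$ and $\theta_1(\cU,\cV)\le t$, then
\[
2s(R_V)\prec_w d\,\psi(\Phi+t).
\]
\end{lemma}

\begin{proof}
Case (a) follows from \eqref{e:res1} and \eqref{e:weyl}.

In the other cases we use the reflections $J_\cU=2P_\cU-I$, a device from the proof of the $\sin2\Theta$ theorem in \cite{DK}. For any orthogonal projector $P$, the commutator of $A_S$ with $J=2P-I$ is
\[
[A_S,J]=2(I-P)A_SP-2PA_S(I-P).
\]
Its nonzero singular values are those of $2(I-P)A_SP$, each taken twice. Every self-adjoint contraction on $S$ is a convex combination of such operators $J$. Hence \eqref{e:res0} gives, for every self-adjoint $B$,
\begin{equation}\label{e:comm}
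\|[A_S,B]\|\le\delta_1\|B\|,\qquad
\|[A_S,B]\|_{(2m)}\le2(\delta_1+\dots+\delta_m)\|B\| .
\end{equation}

Let $\phi\ge0$ and $\phi+t<\pi/4$, and put
\[
\kappa=\frac{\cos2(\phi+t)}{\cos2\phi}>0,\qquad
\nu=\frac{\sin2t}{\cos2\phi},\qquad B=J_\cV-\kappa J_\cU .
\]
We have $B^2=(1-\kappa)^2I+4\kappa(P_\cU-P_\cV)^2$ and $\cos2t-\kappa=\sin2t\tan2\phi$. Therefore,
\[
\|B\|^2\le(1-\kappa)^2+4\kappa\sin^2t=(\cos2t-\kappa)^2+\sin^22t=\nu^2 .
\]
Moreover, $\kappa\sin2\phi+\nu=\sin2(\phi+t)$ and $[A_S,J_\cV]=\kappa[A_S,J_\cU]+[A_S,B]$.

In case (b), we apply $\|\cdot\|_{(2m)}$ to the last identity and use \eqref{e:comm}:
\[
2\|R_V\|_{(m)}\le2\kappa\|R_U\|_{(m)}+\nu\sum_{i\le m}\delta_i
\le\sin2(\phi+t)\sum_{i\le m}\delta_i .
\]
In case (c), we take $\phi=\phi_i$ and compare the singular values with the index $2i$:
\[
2s_i(R_V)\le2\kappa s_i(R_U)+\nu\delta_1=\delta_1\sin2(\phi_i+t).
\]
If $\phi+t\ge\pi/4$ in case (b), or $\phi_i+t\ge\pi/4$ in case (c), the corresponding value of $\psi$ is $1$, and the required inequality follows from \eqref{e:res0}.
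\end{proof}

\begin{corollary}\label{c:inv}
Let $\cZ$ be any $k$-dimensional $A_S$-invariant subspace, and let $\theta_1(\cU,\cZ)\le\phi\le\pi/4$. Then $(\delta,(\phi,\dots,\phi))$ is admissible of type {\rm(b)} for $\cU$.
\end{corollary}

\begin{proof}
The pair $(\delta,0)$ is admissible of type (b) for $\cZ$. Apply Lemma~\ref{l:near} with $t=\phi$.
\end{proof}

In particular, any $k$-dimensional $A$-invariant subspace $\cZ\subseteq\cH$ can be used, by taking $S=\cX+\cY+\cZ$.

\subsection{Identities for the change in the matrix RQ}

From now on, the columns of $X$ and $Y$ are paired principal vectors. Identifying $\Theta$ with a diagonal matrix, we then have
\[
Y=X\cos\Theta+W\sin\Theta,\qquad X^*W=0,
\]
where the columns of $W$ with $\theta_i>0$ are orthonormal and the other columns are zero. For a diagonal matrix $T$ with $0\le T\le\Theta$, define
\[
X(T)=X\cos T+W\sin T,\qquad N(T)=-X\sin T+W\cos T .
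\]
Direct multiplication gives
\begin{equation}\label{e:frames}
X(T)^*X(T')=\cos(T-T'),\qquad N(T)^*X(T)=0,\qquad\|N(T)\|\le1 .
\end{equation}
Thus $X(T)$ is an isometry, and $N(T)^*A_SX(T)=N(T)^*R_{X(T)}$.

The \emph{midpoint} $\cM$ of $\cX$ and $\cY$ is the range of $M=X(\Theta/2)$. It is spanned by the sums of paired principal vectors. If $\theta_1=\pi/2$, it depends on the choice of these vectors, and any choice is allowed.

\begin{lemma}\label{l:mid}
Let $C=\cos(\Theta/2)$, $D=\sin(\Theta/2)$, $N=N(\Theta/2)$, and $B=N^*R_M$. Then
\begin{align}
\rho(Y)-\rho(X)&=2(DBC+CB^*D),\label{e:id1}\\
N(0)^*R_X+N(\Theta)^*R_Y&=2(CBC-DB^*D).\label{e:id2}
\end{align}
\end{lemma}

\begin{proof}
Substitute $X=MC-ND$, $Y=MC+ND$, $N(0)=NC+MD$, and $N(\Theta)=NC-MD$ into $Y^*A_SY-X^*A_SX$ and into $N(0)^*A_SX+N(\Theta)^*A_SY$. The terms with $M^*A_SM$ and $N^*A_SN$ cancel.
\end{proof}

The idea of integrating the derivative of the RQ along a curve of subspaces comes from \cite{MSZ21}, where the curve is the geodesic $X(t\Theta)$. We choose a different curve. All principal vectors turn at unit speed, and each one stops when it reaches $\cY$. A vector with a small angle $\theta_i$ then moves only while the whole subspace is within $\theta_i$ of $\cX$.

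\begin{lemma}\label{l:path}
For $0\le t\le\theta_1$, let $T_t=\dg(\min\{t,\theta_i\})$. Let $p(t)$ be the number of angles $\theta_i>t$, and let $E_t$ project on the first $p(t)$ coordinates. Then
\[
\rho(Y)-\rho(X)=\int_0^{\theta_1}(B_t+B_t^*)\,dt,\qquad
B_t=E_tN(T_t)^*R_{X(T_t)} .
\]
\end{lemma}

\begin{proof}
The curve $X(T_t)$ is continuous and piecewise smooth, and it joins $X$ to $Y$. Except at the points $t=\theta_i$, its derivative is $N(T_t)E_t$. Hence the derivative of $\rho(X(T_t))$ is $B_t+B_t^*$.
\end{proof}

\section{New sine-based bounds for Ritz values}\label{s:new}

We start with the bound that holds for all angles. Define the decreasing vector $\chi$ by
\[
\chi_i=2\sin(\theta_i/2)\cos(\theta_{k+1-i}/2).
\]
We always have $\chi\le2\sin(\Theta/2)$. If all the angles are equal, in particular if $k=1$, then $\chi=\sin\Theta$.

\begin{theorem}\label{t:mid}
Let $(d,\Gamma)$ be admissible for the midpoint $\cM$. Then, for each choice of the sign,
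\begin{align}
\pm\Delta&\prec_w2s(R_M)\sin\Theta\prec_w d\,\sin(2\Gamma)\,\sin\Theta,\label{e:mid1}\\
|\Delta|&\prec_w2s(R_M)\,\chi\prec_w d\,\sin(2\Gamma)\,\chi .\label{e:mid2}
\end{align}
\end{theorem}

\begin{proof}
Let $F$ be a $k\times m$ isometry and $E=FF^*$. By \eqref{e:id1} and $s(B)\le s(R_M)$,
\[
\bigl|\tr E(\rho(Y)-\rho(X))\bigr|\le4|\tr(B\,CED)|
\le\sum_{i\le m}2s_i(R_M)\,s_i(2CED).
\]
Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $F^*D^2F$. By interlacing, $0\le\mu_i\le\sin^2(\theta_i/2)\le1/2$. The nonzero eigenvalues of $(CED)^*(CED)$ are those of $(F^*C^2F)(F^*D^2F)$, and these two factors add up to the identity. The function $\mu(1-\mu)$ increases on $[0,1/2]$, so
\[
s_i(2CED)=2\sqrt{\mu_i(1-\mu_i)}\le\sin\theta_i,\qquad i\le m .
\]
Maximizing over $F$, we get $\Lambda(\pm(\rho(X)-\rho(Y)))\prec_w2s(R_M)\sin\Theta$. Identity \eqref{e:id1} also gives
\[
s(\rho(X)-\rho(Y))\prec_w4s(DBC)\prec_w4s(D)s(B)s(C)\le2s(R_M)\,\chi .
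\]
The first relations in \eqref{e:mid1} and \eqref{e:mid2} now follow from \eqref{e:lid}. The second ones follow from Lemma~\ref{l:near} with $t=0$.
\end{proof}

The next theorem bounds the absolute changes with the factor $\sin\Theta$ itself. It needs no information on $\cY$ except the angles $\Theta$ and the inclusion $\cY\subseteq S$.

\begin{theorem}\label{t:main}
Let $(d,\Phi)$ be admissible for $\cX$. If $\phi_1+\theta_1\le\pi/4$, then
\begin{equation}\label{e:main}
|\Delta|\prec_w d\,\sin(2\Phi+\Theta)\,\sin\Theta .
\end{equation}
For arbitrary angles,
\begin{equation}\label{e:gen}
|\Delta|\prec_w\Bigl(d_i\int_0^{\theta_i}\psi(\phi_i+t)\,dt\Bigr)_{i=1}^k .
\end{equation}
Both bounds also hold for $s(\rho(X)-\rho(Y))$ in the paired principal bases.
\end{theorem}

\begin{proof}
Fix $m\le k$, and put $q(t)=\min\{m,p(t)\}$ in the notation of Lemma~\ref{l:path}. The matrix $B_t$ has rank at most $p(t)$, and $s(B_t)\le s(R_{X(T_t)})$. By \eqref{e:frames}, the largest angle between $\cX$ and the range of $X(T_t)$ is $t$. Lemma~\ref{l:near} therefore gives
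\[
\|B_t+B_t^*\|_{(m)}\le2\|R_{X(T_t)}\|_{(q(t))}\le\sum_{i\le q(t)}d_i\,\psi(\phi_i+t).
\]
The condition $i\le q(t)$ means that $i\le m$ and $t<\theta_i$. Integrating in $t$, we obtain
\[
\|\rho(X)-\rho(Y)\|_{(m)}\le\sum_{i\le m}d_i\int_0^{\theta_i}\psi(\phi_i+t)\,dt .
\]
Together with \eqref{e:lid}, this proves \eqref{e:gen}. If $\phi_1+\theta_1\le\pi/4$, the $i$th integral equals $\sin^2(\phi_i+\theta_i)-\sin^2\phi_i=\sin(2\phi_i+\theta_i)\sin\theta_i$.
\end{proof}

For pairs of type (c), bound \eqref{e:main} is a mixed type bound with only one residual:
\[
|\Delta|\prec_w s(R_X)\sin2\Theta+\sqrt{\delta_1^2-4s^2(R_X)}\;\sin^2\Theta ,
\]
valid if $\theta_1\le\pi/4$ and $2\|R_X\|\le\delta_1\cos2\theta_1$. If we keep only the norm of the residual and bound the sum of all the changes, the restriction on the angles can be removed.

\begin{corollary}\label{c:all}
Let $2\|R_X\|\le\delta_1\sin2\phi$, where $0\le\phi\le\pi/4$. For arbitrary $\Theta$,
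\begin{equation}\label{e:all}
\sum_{i=1}^k|\Delta_i|\le\delta_1\sum_{i=1}^k\sin\bigl(\min\{2\phi+\theta_i,\pi/2\}\bigr)\sin\theta_i .
\end{equation}
\end{corollary}

\begin{proof}
Define
\[
\tau_i=\begin{cases}
\theta_i,&\theta_i\le\pi/4-\phi,\\
\pi/2-2\phi-\theta_i,&\pi/4-\phi<\theta_i\le\pi/2-2\phi,\\
0,&\theta_i>\pi/2-2\phi .
\end{cases}
\]
Then $0\le\tau_i\le\theta_i$ and $\phi+\tau_i\le\pi/4$. Let $\cV$ be the range of $X(\dg(\tau_i))$. By \eqref{e:frames}, its angles with $\cX$ are the $\tau_i$, and its angles with $\cY$ are the $\theta_i-\tau_i$. We apply \eqref{e:gen} to $\cX$ and $\cV$ with the pair of type (c), for which $\phi_i\le\phi$. We apply the first bound of \eqref{e:ka} to $\cV$ and $\cY$. Adding the results gives
\[
\sum_i|\Delta_i|\le\delta_1\sum_i\bigl[\sin^2(\phi+\tau_i)-\sin^2\phi+\sin(\theta_i-\tau_i)\bigr].
\]
In the first and third cases, the bracket is evidently the $i$th term in \eqref{e:all}. In the second case, $\sin^2(\phi+\tau_i)=\cos^2(\phi+\theta_i)$ and $\sin(\theta_i-\tau_i)=-\cos2(\phi+\theta_i)$. The bracket is then $\sin^2(\phi+\theta_i)-\sin^2\phi$, as required.
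\end{proof}

\section{Deriving some known bounds from the new ones}\label{s:derive}

We first show that \eqref{e:zak} holds for subspaces, in the one-sided form of \eqref{e:mid1}.

\begin{corollary}\label{c:zak}
Let $\cZ$ be any $k$-dimensional $A_S$-invariant subspace, $\alpha=\theta_1(\cX,\cZ)$, and $\beta=\theta_1(\cY,\cZ)$. If $\alpha+\beta\le\pi/2$, then
\[
\pm\Delta\prec_w\delta\,\sin(\alpha+\beta)\,\sin\Theta,\qquad
|\Delta|\prec_w\delta\,\sin(\alpha+\beta)\,\chi .
\]
\end{corollary}

\begin{proof}
If $\alpha+\beta=\pi/2$, we use Theorem~\ref{t:mid} with the pair of type (b) whose angle is $\pi/4$. Let $\alpha+\beta<\pi/2$ and $\gamma=\theta_1(\cM,\cZ)$. By Corollary~\ref{c:inv} and Theorem~\ref{t:mid}, it suffices to prove that $2\gamma\le\alpha+\beta$. This is a form of the familiar convexity of the distance along short geodesics, which we verify directly. If $\alpha=0$ or $\beta=0$, then $2\gamma=\theta_1=\alpha+\beta$. So we assume that $\alpha,\beta,\gamma>0$.

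Take principal vectors $u\in\cM$ and $z=u\cos\gamma+v\sin\gamma\in\cZ$, where $v$ is a unit vector orthogonal to $\cM$. The unit vector $z'=v\cos\gamma-u\sin\gamma$ is orthogonal to $\cZ$. Hence $\|P_\cX z\|^2-\|P_\cX z'\|^2\ge\cos2\alpha$, and similarly for $\cY$ and $\beta$. Put
\[
a=\|P_\cX u\|^2-\|P_\cX v\|^2,\qquad b=2\operatorname{Re}\langle u,P_\cX v\rangle .
\]
Since $P_\cY=J_\cM P_\cX J_\cM$, the two inequalities become
\begin{equation}\label{e:ab}
a\cos2\gamma+b\sin2\gamma\ge\cos2\alpha,\qquad
a\cos2\gamma-b\sin2\gamma\ge\cos2\beta .
\end{equation}
We have $a\ge0$, because $\theta_1(\cX,\cM)\le\pi/4$. We also have $a^2+b^2\le1$, because the compression of $P_\cX$ to $\spn\{u,v\}$ has eigenvalues in $[0,1]$.

Adding the inequalities \eqref{e:ab} shows that $\cos2\gamma>0$. Next we multiply them by $\sin2\beta$ and $\sin2\alpha$, respectively, add them, and use the Cauchy--Schwarz inequality:
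\[
\sin^2(2\alpha+2\beta)\le\sin^22\alpha+\sin^22\beta+2\sin2\alpha\sin2\beta\cos4\gamma .
\]
This becomes an identity if $4\gamma$ is replaced by $2\alpha+2\beta$. Hence $\cos4\gamma\ge\cos(2\alpha+2\beta)$. Both arguments lie in $[0,\pi)$, so $2\gamma\le\alpha+\beta$.
\end{proof}

For $k=1$ and $S=\spn\{x,y\}$, the sums $\alpha+\beta$ for the two eigenvectors of $A_S$ add up to $\pi$. They have the same sine, and one of them is at most $\pi/2$. Thus Corollary~\ref{c:zak} gives \eqref{e:zak} with no restriction.

Next, \eqref{e:gen} implies both bounds \eqref{e:msz}, since $\psi(t)\le\min\{1,2t\}$ and $(\delta,0)$ is admissible for an invariant $\cX$. For an invariant $\cX$ and $\theta_1\le\pi/4$, bound \eqref{e:main} takes the conjectured form $\delta\sin^2\Theta$. Bound \eqref{e:all} joins the two bounds \eqref{e:ka} for the sum of all the changes: they are its cases $\phi=\pi/4$ and $\phi=0$.

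Finally, we compare \eqref{e:mid1} with the tangent-based bound \eqref{e:mixed}.

\begin{lemma}\label{l:tan}
If $S=\cX+\cY$ and $\theta_1<\pi/2$, then
\[
2s(R_M)\sin\Theta\prec_w\bigl(s(R_X)+s(R_Y)\bigr)\tan\Theta .
\]
\end{lemma}

\begin{proof}
The nonzero columns of $N$ form an orthonormal basis of the complement of $\cM$ in $S$, so $s(B)=s(R_M)$. Let $L$ be the left-hand side of \eqref{e:id2}, and let $K=\tan(\Theta/2)$. Then $2B=C^{-1}LC^{-1}+K(2B)^*K$ and $\|K\|<1$. Iterating gives
\[
2B=\sum_{j\ge0}K^jC^{-1}L^{(j)}C^{-1}K^j,
\]
where $L^{(j)}=L$ for even $j$ and $L^{(j)}=L^*$ for odd $j$. The diagonal entries of $K^jC^{-1}$ decrease, so
\[
2s(B)\prec_w s(L)\sum_{j\ge0}\frac{\tan^{2j}(\Theta/2)}{\cos^2(\Theta/2)}=\frac{s(L)}{\cos\Theta}.
\]
It remains to use $s(L)\prec_w s(R_X)+s(R_Y)$ and to multiply by $\sin\Theta$.
\end{proof}

So, for increases and decreases taken separately, the residual bound in \eqref{e:mid1} is never weaker than \eqref{e:mixed}, and it remains finite at $\theta_1=\pi/2$. For $k=1$ it also implies the upper bound of \cite[Theorem 3.7]{ZAK}.

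\section{Sharpness of the new bounds}\label{s:sharp}

Let $n\ge2k$, and let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A_S$ for $\lambda_1,\dots,\lambda_n$. For a real vector $\tau$, let $U(\tau)$ have the columns $u_i\cos\tau_i+u_{n+1-i}\sin\tau_i$, $i=1,\dots,k$. Then
\[
\rho(U(\tau))=\dg(\lambda_i-\delta_i\sin^2\tau_i),
\]
and the singular values of $2R_{U(\tau)}$ are the numbers $\delta_i|\sin2\tau_i|$. The range of $U(0)$ is extreme. If $\Phi\in[0,\pi/4]^k$ is decreasing, the pair $(\delta,\Phi)$ is therefore admissible of type (a) for the range of $U(\Phi)$. It is also of type (b) if $\Phi$ is constant, and of type (c) if $\delta$ is constant.

\begin{theorem}\label{t:sharp}
Let $n\ge2k$. For every spectrum of $A_S$, every $\Theta$, and all decreasing $\Gamma,\Phi\in[0,\pi/4]^k$, each of the bounds \eqref{e:mid1} and \eqref{e:main} with $d=\delta$ is attained for the sum of all $k$ components; for \eqref{e:main} we assume that $\phi_1+\theta_1\le\pi/4$. If $\delta$ is constant, then \eqref{e:main} is attained for all partial sums at once, and \eqref{e:all} is attained for all $\phi$ and $\Theta$.
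\end{theorem}

\begin{proof}
For \eqref{e:mid1}, take $X=U(\Gamma-\Theta/2)$ and $Y=U(\Gamma+\Theta/2)$, so that $M=U(\Gamma)$. For \eqref{e:main}, take $X=U(\Phi)$ and $Y=U(\Phi+\Theta)$. In both cases $\rho(X)-\rho(Y)$ is diagonal, and its diagonal is the right-hand side of the bound. Its trace equals $\sum_i\Delta_i$.

If $\delta$ is constant, then $\lambda_1=\dots=\lambda_k$. In the second example the diagonals of $\rho(X)$ and $\rho(Y)$ are then ordered in the same way, so $\Delta$ is a permutation of the right-hand side of \eqref{e:main}. For \eqref{e:all}, take $X=U(\tau)$ and $Y=U(\tau+\Theta)$ with $\tau_i=\min\{\phi,\pi/4-\theta_i/2\}$.
\end{proof}

The condition on the angles in \eqref{e:main} cannot be relaxed for a nonzero $\Phi$.

\begin{theorem}\label{t:range}
Let $0<\phi<\pi/4$ and $\pi/4-\phi<\theta\le\pi/2$. For each type in Definition~{\rm\ref{d:adm}}, there is an example with $k=2$, $\phi_1=\phi$, and $\theta_1=\theta$ in which the relation \eqref{e:main} is false.
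\end{theorem}

\begin{proof}
Let $n=4$ and $w(a,b)=\sin^2(a+b)-\sin^2a$. The mixed derivative $\partial_a\partial_bw=2\cos2(a+b)$ is negative near $(\phi,\theta)$. Fix a small $\varepsilon>0$.

For types (a) and (c), take $\delta=(1,1)$, $X=U(\phi,\phi-\varepsilon)$, and $Y=U(\phi+\theta-\varepsilon,\phi+\theta-\varepsilon)$. Then $\Phi=(\phi,\phi-\varepsilon)$, $\Theta=(\theta,\theta-\varepsilon)$, and
\[
\Delta_1+\Delta_2=w(\phi,\theta-\varepsilon)+w(\phi-\varepsilon,\theta)
>w(\phi,\theta)+w(\phi-\varepsilon,\theta-\varepsilon).
\]
The last expression is the sum of the components on the right in \eqref{e:main}.

For type (b), take $\delta_1>\delta_2>0$ and $\Theta=(\theta,\theta-\varepsilon)$. For small $\eta\ge0$, define $\tau_1$ and $\tau_2$ near $\phi$ by
\[
\delta_1\sin2\tau_1=\delta_1\sin2\phi-\eta,\qquad
\delta_2\sin2\tau_2=\delta_2\sin2\phi+\eta .
\]
Let $X=U(\tau)$ and $Y=U(\tau+\Theta)$. Then $2s(R_X)\prec_w\delta\sin2\phi$. At $\eta=0$, the sum $\Delta_1+\Delta_2=\sum_i\delta_iw(\tau_i,\theta_i)$ equals the sum on the right in \eqref{e:main}. Its derivative in $\eta$ at $0$ is
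\[
\frac{\sin2(\phi+\theta-\varepsilon)-\sin2(\phi+\theta)}{2\cos2\phi}>0,
\]
so \eqref{e:main} fails for small $\eta>0$.
\end{proof}

\begin{remark}\rm
One more example accounts for two other features of our statements. In $S=\mathbb R^4$, let
\[
A=e_1e_2^*+e_2e_1^*-e_3e_4^*-e_4e_3^*,\qquad\cZ=\spn\{e_1,e_2\}.
\]
Here $\delta=(2,2)$, and $\cZ$ is invariant but not extreme. The Ritz values on $\cV(a,b)=\spn\{e_1\cos a+e_3\sin a,\ e_2\cos b+e_4\sin b\}$ are $\pm\cos(a+b)$.

First, the subspace $\cZ$ in type (a) cannot be an arbitrary invariant one. Take $\cX=\cV(\phi,0)$ and $\cY=\cV(\phi+\theta,\theta)$, with $\phi,\theta>0$ and $\phi+\theta\le\pi/4$. Then $|\Delta_1|+|\Delta_2|=4\sin(\phi+\theta)\sin\theta$. Bound \eqref{e:main} with $\Phi=\Theta(\cX,\cZ)=(\phi,0)$ would give this number multiplied by $\cos\phi$.

Second, $\sin\Theta$ cannot replace $\chi$ in \eqref{e:mid2} for pairs of type (b). Take $\cX=\cV(\gamma-\theta/2,\gamma)$ and $\cY=\cV(\gamma+\theta/2,\gamma)$, with $\gamma>0$, $0<\theta<\pi/2$, and $2\gamma+\theta/2\le\pi/2$. Then $\Theta=(\theta,0)$, and $(\delta,(\gamma,\gamma))$ is admissible for $\cM=\cV(\gamma,\gamma)$ by Corollary~\ref{c:inv}. We get
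\[
|\Delta_1|+|\Delta_2|=4\sin2\gamma\,\sin(\theta/2)=\delta_1\sin(2\gamma)\,\chi_1>\delta_1\sin2\gamma\,\sin\theta .
\]
\end{remark}

\section*{Conclusion}

The three-factor upper bound of \cite{ZAK} extends from vectors to subspaces, with the full spectral spread, all principal angles, and sharp constants. For increases and decreases taken separately, it holds for all angles. For the absolute changes, it holds for all angles with $\chi$ in place of $\sin\Theta$, and in the form \eqref{e:main} in the optimal range $\phi_1+\theta_1\le\pi/4$. We have not treated the lower bounds of \cite{ZAK}, and we do not claim that \eqref{e:gen} is sharp outside that range. We also do not know whether $|\Delta|\prec_w\delta\sin(2\Gamma)\sin\Theta$ holds for pairs of type (a).

\end{document}
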